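\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mkvc}{\textsc{max $k$-vertex cover}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\New}{\mathrm{New}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\title{\textbf{Deterministic approximation of maximum $k$-vertex cover in bipartite graphs with few counting queries stops at ratio~8/9}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study \textit{deterministic algorithms that access a graph only by counting edges}. For \mkvc{} in bipartite graphs and every fixed $\eps>0$, we show that $O(n)$ counting queries achieve ratio $8/9-\eps$, while ratio $8/9+\eps$ requires $\Omega(n^2/\log^3 n)$ of them. This is within a factor $O(\log^2 n)$ of the cost of learning the whole graph. The lower bound holds for simple unweighted graphs, adaptive queries and unlimited computation. In general graphs, the same jump occurs at ratio~$3/4$.
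\end{abstract}

\section{Introduction}\label{intro}

An instance of \mkvc{} consists of a graph $G=(V,E)$ on $n$ vertices and an integer $k\le n$. Writing $\delta(S)$ for the number of edges with an endpoint in~$S$, one has to maximize $\delta(S)$ over the sets of $k$ vertices. The problem remains \textbf{NP}-hard when $G$ is bipartite~\cite{AS14,CMPS}.

The greedy algorithm has ratio $1-1/e$, and no better in bipartite graphs~\cite{BKL}. Linear programming gives $3/4$ in general graphs~\cite{AgS} and $8/9$ in bipartite graphs~\cite{CMPS}. Semidefinite programming gives $0.92$ in all graphs~\cite{Man}, and for general graphs it is Unique-Games-hard to exceed a constant close to $0.929$~\cite{AuS}. An approximation scheme for bipartite graphs is announced in the preprint~\cite{P19}; our results neither use nor address that claim.

Paschos~\cite{P15} asked how well combinatorial methods can do against linear programming. He obtained ratio~$0.7$ in bipartite graphs by comparing solutions that take vertices of largest degree in one color class and complete them with vertices of largest residual degree in the other. Bonnet, Escoffier, Paschos and Stamoulis~\cite{BEPS} report a computer-assisted ratio of $0.821$ for a longer list of solutions. These algorithms are deterministic, and all they need to know about the graph is \textit{how many} edges certain sets cover. Each solution of~\cite{P15} is built with $O(n)$ evaluations of~$\delta$.

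We determine how far such methods can go. A \textit{counting query} names an arbitrary set of pairs of vertices and returns the number of edges in it. Evaluating $\delta$ is a special case. For deterministic algorithms, simple bipartite graphs and every fixed $\eps>0$, we prove the following.
\begin{itemize}
\item Ratio $8/9+\eps$ requires $\Omega(n^2/\log^3 n)$ counting queries. More generally, it requires $\Omega(m/\log^3 m)$ queries on graphs with at most $m$ edges, for $m$ ranging from a large multiple of $n$ to $\Theta(n^2)$ (Theorem~\ref{lower}).
\item Ratio $8/9-\eps$ is achieved in polynomial time with $O(n)$ evaluations of~$\delta$ (Theorem~\ref{upper}).
\end{itemize}
Both statements hold in general graphs with $3/4$ in place of $8/9$. So the two linear programming ratios are exactly the points where the deterministic query complexity jumps from at most linear to nearly quadratic. In particular, no deterministic scheme that builds $o(n/\log^3 n)$ solutions of the above kind can guarantee $8/9+\eps$, however it chooses them.

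The lower bound is our main result. It needs no complexity assumption, but it has two limits. First, it counts queries and not time. Since $O(n^2/\log n)$ queries identify the graph~\cite{GK}, it is tight up to a factor $O(\log^2 n)$, and it says nothing about algorithms that spend this much. (Trying every split of $k$ between the color classes, as in~\cite{P15}, takes $O(nk)$ queries.) Second, determinism is necessary. The size of the cut defined by $S$ is $c(S)=\delta(S)+\delta(V\setminus S)-\delta(V)$, and $2\delta(S)=c(S)+\sum_{v\in S}c(\{v\})$. Hence the randomized cut sparsifier of~\cite{RSW}, followed by exhaustive search, gives ratio $1-\eps$ with $\tilde O(n)$ evaluations of~$\delta$.

The closest earlier lower bound that we know is due to Plevrakis, Ragavan and Weinberg~\cite{PRW}. They show that beating $1/2$ deterministically for \textsc{max cut} takes $\Omega(n)$ cut queries, by perturbing real edge weights within the kernel of the queries. We also move within this kernel, but we face nearly quadratically many queries and must end at a $0/1$ vector. Gribelyuk, Lin, Woodruff, Yu and Zhou~\cite{GLWYZ} use the kernel lattice and discrete Gaussians to transfer sketching lower bounds from real inputs to polynomially bounded integer inputs. We reach polylogarithmic integers through the reverse Minkowski theorem, and then $0/1$ through repeated shattering. For comparison, a minimum cut of a simple graph can be found deterministically with $\tilde O(n^{3/2})$ cut queries~\cite{KM}.

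\section{Preliminaries}\label{prelim}

All graphs are simple and unweighted, $\opt$ is the optimal value, and $\log$ is in base~$2$. A \textit{counting algorithm} is a deterministic algorithm that is given $V$, $k$ and, in the bipartite case, the color classes $V_1$ and $V_2$. It makes counting queries, each of which may depend on the previous answers, and it returns at most $k$ vertices.

A vector indexed by a subset $T$ of a set $P$ is identified with a vector of $\R^P$ that vanishes outside~$T$. The \textit{density} of $L\subseteq\{0,1\}^T$ is $|L|/2^{|T|}$. We say that $L$ \textit{shatters} $T'\subseteq T$ if every vector of $\{0,1\}^{T'}$ is the restriction of a member of~$L$. The determinant of a lattice is its covolume in its own linear span, with $\det\{0\}=1$. We use the following known results.
\begin{itemize}
\item[(F1)] For sublattices $\Lambda,\Lambda'$ of $\Z^N$, we have $\rk(\Lambda\cap\Lambda')+\rk(\Lambda+\Lambda')=\rk\Lambda+\rk\Lambda'$ and $\det(\Lambda\cap\Lambda')\det(\Lambda+\Lambda')\le\det\Lambda\det\Lambda'$. If $D$ is a primitive sublattice of the dual lattice $\Lambda^*$, then $\det(\Lambda\cap D^\perp)=\det\Lambda\det D$. These facts are standard; see, e.g.,~\cite{RS}.
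\item[(F2)] \textit{Reverse Minkowski theorem}~\cite{RS}. If every sublattice of a lattice $\Lambda$ of rank $d\ge1$ has determinant at least~$1$, then $\sum_{y\in\Lambda}\exp(-\pi t^2\|y\|_2^2)\le 3/2$ for $t\ge10(\log d+2)$.
\item[(F3)] \textit{Pajor's form of the Sauer--Shelah lemma}~\cite{Paj}. A set $L\subseteq\{0,1\}^T$ shatters at least $|L|$ subsets of~$T$.
\item[(F4)] \textit{Banaszczyk's theorem}~\cite{Ban}. Any finite family of vectors of Euclidean norm at most~$1$ in $\R^d$, $d\ge2$, has a signed sum of $\ell_\infty$-norm $O(\sqrt{\log d})$.
\item[(F5)] \textit{Hypercontractivity}~\cite[Chapter~9]{OD}. A polynomial $Q$ of degree at most~$2$ in independent uniform signs satisfies $(\mathbb{E}|Q|^p)^{1/p}\le(p-1)(\mathbb{E}Q^2)^{1/2}$ for $p\ge2$.
\end{itemize}

Section~\ref{hidden} shows that a short list of answers that fits many graphs also fits a graph that is almost a cut. Section~\ref{ratios} derives the lower bound from this, and Section~\ref{algo} gives the algorithm.

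\section{The hidden cut~\ldots}\label{hidden}

Fix $0<\eps<1/10$. Let $P$ be any set of $N$ unordered pairs of distinct vertices of~$V$, where $N$ is sufficiently large in terms of~$\eps$. Let $A$ be a $0/1$ matrix with $q$ rows and with columns $a_e$, $e\in P$. Throughout this section we assume
\begin{equation}\label{param}
1\le q\le\frac{\eps^3}{72}\cdot\frac{N}{\log^3N},\qquad\text{so that}\qquad K:=2q\log N\le\frac{\eps^3}{36}\cdot\frac{N}{\log^2N}.
\end{equation}
On $0/1$ vectors, the map $w\mapsto Aw$ takes at most $(N+1)^q\le2^{K-1}$ values. We fix $b$ such that
\begin{equation}\label{fiber}
L=\{w\in\{0,1\}^P: Aw=b\}\quad\text{has density at least }2^{-K}.
\end{equation}
Let $\sigma\in\{-1,1\}^V$ be uniformly random. For $e=ij\in P$, put $\chi_e=-\sigma_i\sigma_j$ and $\cut_e=(1+\chi_e)/2$. Thus $\cut$ is the indicator vector of the pairs separated by~$\sigma$, and the random variables $\chi_e$ are orthonormal.

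Our aim is to find a member of $L$ close to $\cut$. Lemma~\ref{real} provides a real direction in which to move. Lemmata~\ref{lattice} and~\ref{fewnew} transfer the rounding error to a small set $M$ of pairs, where it appears as small integer multiplicities. Lemma~\ref{absorb} replaces these multiplicities by a simple graph.

The first proof uses a variant of the leverage score reweighting of~\cite{CLMMPS}.

\begin{lemma}\label{real}
Let $J\subseteq P$ and let $U$ be a subspace of $\R^J$ of dimension $d\le K$. With probability at least $1-1/N$, there is $v\in\R^J$ orthogonal to $U$ such that $\|v\|_\infty\le1+\eps$, and $|v_e-\chi_e|\le\eps$ for all but at most $\eps N$ pairs $e\in J$.
\end{lemma}

\begin{proof}
We may assume $d\ge1$. Let the columns of a matrix $H$ be a basis of $U$, and let $h_e^\top$, $e\in J$, be its rows. For $t\in(0,1]^J$ put $D=\operatorname{diag}(t)$ and $\Sigma=H^\top DH$. Set $\alpha=(\eps/(6\ln N))^2$ and choose $t$ minimizing
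\[
\ln\det\Sigma+\alpha\sum_{e\in J}\frac1{t_e}.
\]
The first term is at least $d\ln(\min_e t_e)+\ln\det(H^\top H)$. So the function tends to infinity as $\min_e t_e\to0$, and the minimum exists.

With $\ell_e=h_e^\top\Sigma^{-1}h_e$, the partial derivative in $t_e$ is $\ell_e-\alpha/t_e^2$. Hence $t_e^2\ell_e\le\alpha$, with equality if $t_e<1$. In the latter case $t_e\ell_e>\alpha$. As $\sum_e t_e\ell_e=d$, at most $K/\alpha\le\eps N$ pairs have $t_e<1$.

Restrict $\chi$ to $J$, and put $R=DH\Sigma^{-1}H^\top D$ and $v=D\chi-R\chi$. Then $H^\top v=0$. Since $D^2\preceq D$, row $e$ of $R$ has squared norm
\[
t_e^2\,h_e^\top\Sigma^{-1}H^\top D^2H\Sigma^{-1}h_e\le t_e^2\ell_e\le\alpha .
\]
So $(R\chi)_e$ is a quadratic polynomial in $\sigma$ with second moment at most~$\alpha$. By~(F5) with $p=2\ln N$, its $L_p$-norm is at most $\eps/3$. Markov's inequality gives $\Pr[|(R\chi)_e|>\eps]\le3^{-p}\le N^{-2}$. Thus $\|R\chi\|_\infty\le\eps$ with probability at least $1-1/N$, and then $v$ is as required.
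\end{proof}

For $M\subseteq P$, let $\Lambda(M)=\{z\in\Z^M:Az=0\}$. For $s\in\{1,2\}$ and a sublattice $\Lambda$ of $\Lambda(M)$, define
\[
g_s(M,\Lambda)=\log\det\Lambda+s\,(|M|-\rk\Lambda),\qquad f_s(M)=\min_{\Lambda\subseteq\Lambda(M)}g_s(M,\Lambda).
\]
The minimum exists because $(\det\Lambda)^2$ is a positive integer. This trade-off between rank and determinant is the one behind the canonical filtration of a lattice (see~\cite{RS}).

By~(F1), $\Lambda(M)$ has the same determinant as the lattice of integer points in the row space of $A$ restricted to~$M$. That lattice has a full-rank sublattice generated by at most $q$ independent rows, each of norm at most~$\sqrt N$. Hadamard's inequality gives
\begin{equation}\label{fbound}
0\le f_s(M)\le g_s(M,\Lambda(M))\le\frac q2\log N+2q\le K.
\end{equation}
Call a pair $e\in P\setminus M$ \textit{new} for $M$ if $f_1(M\cup\{e\})\ge f_1(M)+1$, and let $\New(M)$ be the set of these pairs.

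\begin{lemma}\label{lattice}
Let $M\subseteq P$ and $I\subseteq P\setminus(M\cup\New(M))$. There is a linear map $C:\R^I\to\R^M$, of rank at most $K$ and with columns of Euclidean norm at most~$\sqrt3$, such that for every $y\in\Z^I$ there is $z\in\Z^M$ with
\[
Az=Ay\qquad\text{and}\qquad\|z\|_\infty\le\|Cy\|_\infty+O(\log^{3/2}N).
\]
The implied constant is absolute.
\end{lemma}

\begin{proof}
Let $\Lambda_0$ attain $f_2(M)$ and let $\mathcal S=\spn\Lambda_0$. By~(\ref{fbound}), the codimension of $\mathcal S$ in $\R^M$ is at most~$K$.

\begin{claim}\label{cover}
For every $x\in\mathcal S$, the coset $x+\Lambda_0$ contains a vector of $\ell_\infty$-norm $O(\log^{3/2}N)$.
\end{claim}

This is trivial if $\Lambda_0=\{0\}$. Otherwise, let $D$ be a primitive sublattice of $\Lambda_0^*$ of rank~$j$. The lattice $\Lambda_0\cap D^\perp$ has rank $\rk\Lambda_0-j$, so (F1) and the minimality of $\Lambda_0$ give
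\[
\det D=\frac{\det(\Lambda_0\cap D^\perp)}{\det\Lambda_0}\ge4^{-j}.
\]
The same bound follows for sublattices that are not primitive. Hence (F2) applies to $4\Lambda_0^*$, and $\sum_{u\in\Lambda_0^*\setminus\{0\}}\exp(-\pi\tau^2\|u\|_2^2)\le1/2$ for $\tau=40(\log N+2)$. For $x\in\mathcal S$, Poisson summation gives
\[
\Theta(x):=\sum_{y\in x+\Lambda_0}\exp\left(-\frac{\pi\|y\|_2^2}{\tau^2}\right)=\frac{\tau^{\rk\Lambda_0}}{\det\Lambda_0}\sum_{u\in\Lambda_0^*}\exp(-\pi\tau^2\|u\|_2^2)\cos(2\pi\langle u,x\rangle).
\]
So any two values of $\Theta$ are within a factor~$3$. Draw $Y\in x+\Lambda_0$ with probability proportional to $\exp(-\pi\|Y\|_2^2/\tau^2)$. For $h\in\mathcal S$, completing the square gives
\[
\mathbb E\exp\left(\frac{2\pi\langle Y,h\rangle}{\tau^2}\right)=\exp\left(\frac{\pi\|h\|_2^2}{\tau^2}\right)\frac{\Theta(x-h)}{\Theta(x)}\le3\exp\left(\frac{\pi\|h\|_2^2}{\tau^2}\right).
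\]
Take for $h$ the projection on $\mathcal S$ of $\pm\beta$ times a coordinate vector. Markov's inequality gives $\Pr[|Y_e|>\beta]\le6\exp(-\pi\beta^2/\tau^2)$. For $\beta=\tau\sqrt{\ln(6N)}$, a union bound over $e\in M$ proves Claim~\ref{cover}.

\begin{claim}\label{represent}
For every $e\in I$, there is $z^e\in\Z^M$ with $Az^e=a_e$ at Euclidean distance at most $\sqrt3$ from~$\mathcal S$.
\end{claim}

Let $\Lambda''$ attain $f_1(M\cup\{e\})$ and put $\Lambda'=\Lambda''\cap\Z^M$. If $\Lambda''=\Lambda'$, then $f_1(M\cup\{e\})=g_1(M,\Lambda')+1$ and $e$ would be new. So $\Lambda''=\Lambda'\oplus\Z v$ for some $v$ with $v_e\ge1$. Let $h\ge v_e$ be the distance from $v$ to $\spn\Lambda'$. Then
\[
g_1(M,\Lambda')+\log h=f_1(M\cup\{e\})<f_1(M)+1.
\]
It follows that $h<2$, that $v_e=1$, and that $g_1(M,\Lambda')<f_1(M)+1$. Let $z^e$ be the restriction of $-v$ to~$M$. Then $Az^e=a_e$, and $z^e$ is at distance $\sqrt{h^2-1}<\sqrt3$ from $\spn\Lambda'$.

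It remains to see that $\spn\Lambda'\subseteq\mathcal S$. Let $j=\rk(\Lambda'+\Lambda_0)-\rk\Lambda_0=\rk\Lambda'-\rk(\Lambda'\cap\Lambda_0)$. By~(F1),
\begin{align*}
f_1(M)+f_2(M)&\le g_1(M,\Lambda'\cap\Lambda_0)+g_2(M,\Lambda'+\Lambda_0)\\
&\le g_1(M,\Lambda')+j+g_2(M,\Lambda_0)-2j\;<\;f_1(M)+f_2(M)+1-j.
\end{align*}
Hence $j=0$, which proves Claim~\ref{represent}.

Let column $e$ of $C$ be the projection of $z^e$ on the orthogonal complement of $\mathcal S$ in~$\R^M$. For $y\in\Z^I$, the integer vector $\sum_ey_ez^e$ has image $Ay$ under $A$, and it equals $Cy+x$ for some $x\in\mathcal S$. Adding a vector of $\Lambda_0$ keeps it integral and does not change its image. Claim~\ref{cover} now gives~$z$.
\end{proof}

\begin{lemma}\label{fewnew}
If $M$ contains each pair of $P$ independently with probability $p$, then
\[
\Pr\bigl[|\New(M)|>\eps N\bigr]\le(2/\eps)^K\exp(-\eps pN/2).
\]
\end{lemma}

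\begin{proof}
If $\Lambda\subseteq\Lambda(M)$ and $\Lambda'\subseteq\Lambda(M')$, then $\Lambda\cap\Lambda'\subseteq\Lambda(M\cap M')$ and $\Lambda+\Lambda'\subseteq\Lambda(M\cup M')$. So $f_1$ is submodular by~(F1).

Start from $B=\emptyset$ and, as long as possible, add to $B$ a pair of $M$ that is new for~$B$. At the end $|B|\le f_1(B)\le K$ and $M\cap\New(B)=\emptyset$. By submodularity, $\New(M)\subseteq\New(B)$.

For a fixed $B$ with $|\New(B)|>\eps N$, the probability that $M$ contains $B$ and avoids $\New(B)$ is at most $p^{|B|}\exp(-\eps pN)$. The lemma follows by summing over $B$, since
\[
\sum_{j\le K}\binom Njp^j\le\left(\frac2\eps\right)^K\sum_{j\ge0}\frac{(\eps pN/2)^j}{j!}=\left(\frac2\eps\right)^K\exp(\eps pN/2).\qedhere
\]
\end{proof}

\begin{lemma}\label{absorb}
There are sets $M\subseteq T\subseteq P$ and a vector $b_0$ such that:
\begin{enumerate}
\item[(i)] $|T|\le2\eps N$ and $|\New(M)|\le\eps N$;
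\item[(ii)] the set $L_{\rm out}=\{u\in\{0,1\}^{P\setminus T}:Au=b-b_0\}$ has density at least $2^{-2K}$;
\item[(iii)] for every $z\in\Z^M$ with $\|z\|_\infty\le\log^{7/4}N$, there is $u\in\{0,1\}^T$ with $Au=b_0+Az$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r$ be the least integer with $2^{r-1}\ge\log^{7/4}N$. Let $T=T_0$ contain each pair independently with probability~$\eps$. For $0\le j<r$, let $T_{j+1}$ be a uniformly random subset of~$T_j$. Put $M=T_r$.

Given $T$, let $b_0$ be a most frequent value of $A(w|_T)$ over $w\in L$, and let $L_0=\{u\in\{0,1\}^T:Au=b_0\}$. By~(\ref{fiber}), the product $L_0\times L_{\rm out}$ has density at least $2^{-2K}$. So does each factor, and (ii) always holds. Given $T_j$ with $j\ge1$, let $L_j$ be a largest subset of $\{0,1\}^{T_j}$ on which $u\mapsto Au$ is constant. Its density is at least $2^{-K}$.

Consider the event that $|T|\le2\eps N$ and that $L_j$ shatters $T_{j+1}$ for all $0\le j<r$. By Markov's inequality and $r$ applications of~(F3), its probability is at least
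\[
\tfrac12\cdot2^{-(r+1)K}\ge\exp\bigl(-O(N\log\log N/\log^2N)\bigr).
\]
On the other hand, $M$ contains each pair independently with probability $\eps2^{-r}\ge\eps/(4\log^{7/4}N)$. By Lemma~\ref{fewnew} and~(\ref{param}), the probability that $|\New(M)|>\eps N$ is $\exp(-\Omega(\eps^2N/\log^{7/4}N))$, which is smaller for large~$N$. So we can fix an outcome for which (i) and all the shattering conditions hold.

To obtain (iii), we show by induction on $j=1,\dots,r$ that $b_0+Az\in A\{0,1\}^T$ whenever $z\in\Z^{T_j}$ and $\|z\|_\infty\le2^{j-1}$. Write $z^+$ and $z^-$ for the positive and negative parts of a vector~$z$.

For $j=1$, choose $u\in L_0$ whose restriction to $T_1$ is~$z^-$. Then $u+z\in\{0,1\}^T$ and $A(u+z)=b_0+Az$.

For the step from $j$ to $j+1$, consider first $x\in\{-1,0,1\}^{T_{j+1}}$. Choose $u,u'\in L_j$ whose restrictions to $T_{j+1}$ are $x^+$ and~$x^-$. Then $x'=x-u+u'$ belongs to $\{-1,0,1\}^{T_j\setminus T_{j+1}}$ and $Ax'=Ax$. Now any $z\in\Z^{T_{j+1}}$ with $\|z\|_\infty\le2^j$ is a sum of $2^j$ such vectors~$x$. Replace half of them by the corresponding vectors~$x'$. The two halves have disjoint supports, so the new sum is a vector of $\Z^{T_j}$ of $\ell_\infty$-norm at most $2^{j-1}$. Its image is still $Az$, and the induction hypothesis applies.
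\end{proof}

\begin{proposition}\label{plant}
Under assumptions~(\ref{param}) and~(\ref{fiber}), with probability at least $1-1/N$ over~$\sigma$, there is $w\in L$ with $\|w-\cut\|_1\le10\eps N$.
\end{proposition}

\begin{proof}
Take $M$, $T$ and $b_0$ from Lemma~\ref{absorb}. Put $I=P\setminus(T\cup\New(M))$ and take $C$ from Lemma~\ref{lattice}. By averaging, there is $u^*\in\{0,1\}^{\New(M)\setminus T}$ such that
\[
L'=\{u\in\{0,1\}^I:A(u^*+u)=b-b_0\}
\]
has density at least $2^{-2K}$.

\textit{A central point.} The vectors $Cu$, $u\in L'$, lie in a ball of radius $2N$ in a space of dimension at most~$K$. This ball is covered by at most $(8N+1)^K$ balls of radius~$1/2$. So there is $L''\subseteq L'$ whose image under $C$ has diameter at most~$1$ and whose density is at least $2^{-K'}$, where $K'=2K+K\log(8N+1)=o(N)$. Let $\mu\in[0,1]^I$ be the mean of $L''$ and fix any $u\in L''$. Then
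\begin{equation}\label{mean}
\|C(u-\mu)\|_\infty\le1.
\end{equation}
The binary entropy of $x$ is at most $1-2(x-1/2)^2$. By subadditivity of entropy, $2\sum_{e\in I}(\mu_e-1/2)^2\le K'$. Hence $J=\{e\in I:|\mu_e-1/2|\le\eps\}$ misses at most $\eps N$ pairs of~$I$. Nothing chosen so far depends on~$\sigma$.

\textit{Moving towards the cut.} Apply Lemma~\ref{real} to $J$ and to the row space of $C$ restricted to~$J$. With probability at least $1-1/N$ we obtain $v$ as in that lemma, with $Cv=0$. Put $x=\mu+(1/2-2\eps)v$. Then $Cx=C\mu$, and $x\in[0,1]^I$ because $\eps+(1/2-2\eps)(1+\eps)\le1/2$. If $e\in J$ and $|v_e-\chi_e|\le\eps$, then $|x_e-\cut_e|\le4\eps$. At most $2\eps N$ pairs of $I$ are not of this kind, so
\begin{equation}\label{close}
\sum_{e\in I}|x_e-\cut_e|\le6\eps N.
\end{equation}

\textit{Rounding.} Append the row $(\chi_e)_{e\in I}$ to~$C$. The resulting matrix $\hat C$ has columns of norm at most~$2$. We round $x$ digit by digit, as in~\cite{LSV}. First replace it by a dyadic point of $[0,1]^I$, close enough that $\hat Cx$ changes by at most~$1$. Then, for $j$ decreasing to~$1$, move each coordinate that is an odd multiple of $2^{-j}$ by $\pm2^{-j}$, with the signs that (F4) gives for the corresponding columns. The point stays in $[0,1]^I$, and step $j$ changes its image by $O(2^{-j}\sqrt{\log N})$ in $\ell_\infty$-norm. We end with $u'\in\{0,1\}^I$ such that
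\begin{equation}\label{round}
\|\hat C(u'-x)\|_\infty=O(\sqrt{\log N}).
\end{equation}
On $[0,1]^I$, the left side of~(\ref{close}) is an affine function of $x$ with gradient~$-\chi$. So the last row of~(\ref{round}) gives $\sum_{e\in I}|u'_e-\cut_e|\le7\eps N$.

\textit{Restoring the answers.} Let $y=u-u'\in\Z^I$. By~(\ref{mean}), (\ref{round}) and $Cx=C\mu$, we have $\|Cy\|_\infty=O(\sqrt{\log N})$. Lemma~\ref{lattice} gives $z\in\Z^M$ with $Az=Ay$ and $\|z\|_\infty=O(\log^{3/2}N)\le\log^{7/4}N$. Lemma~\ref{absorb}(iii) then gives $u^0\in\{0,1\}^T$ with $Au^0=b_0+Ay$. The vectors $u^0$, $u^*$ and $u'$ have disjoint supports, so $w=u^0+u^*+u'$ is a $0/1$ vector, and
\[
Aw=b_0+A(u-u')+Au^*+Au'=b_0+A(u^*+u)=b.
\]
Finally, $|P\setminus I|\le3\eps N$, whence $\|w-\cut\|_1\le10\eps N$.
\end{proof}

\section{\ldots\ and the ratios it rules out}\label{ratios}

We now prove the lower bound. The choice $m=k^2$ gives $\Omega(n^2/\log^3n)$.

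\begin{theorem}\label{lower}
For every $\eps>0$ there are $c_0,c_1>0$ with the following property. Let $k$ be a positive even integer and let $c_1k\le m\le k^2$. A (deterministic) counting algorithm needs at least $c_0m/\log^3m$ queries in the worst case to approximate \mkvc{}, for this value of~$k$,
\begin{enumerate}
\item[(a)] within ratio $8/9+\eps$ in simple bipartite graphs with $7k/2$ vertices and at most $m$ edges;
\item[(b)] within ratio $3/4+\eps$ in simple graphs with $2k$ vertices and at most $m$ edges.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof.} Let $\gamma<1/10$ be positive and small in terms of $\eps$, and let $c_1$ be large in terms of~$\gamma$. Note that $k\ge c_1$. Put $\rho=m/(4k^2)$. We start with~(a), whose instances are a pseudorandom version of the integrality gap $8/9$ of the linear program (see~\cite{CMPS}).

\subsubsection*{The instances}

Let $h=k/2$ and $W=3\rho h^2/2=3m/32$. Take disjoint sets $X$, $Y$, $Z$ of sizes $h$, $3h$, $3h$. The color classes are $V_1=X\cup Z$ and $V_2=Y$. Call a subset $F$ of a product $U\times U'$ \textit{$d$-uniform} if
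\[
\bigl|\,|F\cap(S\times S')|-d\,|S||S'|\,\bigr|\le\gamma W\qquad\text{for all }S\subseteq U,\ S'\subseteq U'.
\]
Draw $F\subseteq Z\times Y$ and $P\subseteq X\times Y$ by taking pairs independently, with probabilities $\rho/6$ and $\rho$ respectively. Let $w$ be a uniformly random subset of~$P$. For each of these three sets, there are at most $8^k$ counts to control, and each is binomial with mean at most~$2W$. By Bernstein's inequality, a count deviates from its mean by more than $\gamma W$ with probability at most $2\exp(-\gamma^2W/5)$. As $W\ge3c_1k/32$, all three sets are uniform with probability at least $9/10$.

We can therefore fix a $(\rho/6)$-uniform $F$ and a $\rho$-uniform $P$ such that at least half of the subsets of $P$ are $(\rho/2)$-uniform. Then $|F|$ and $N=|P|$ are within $\gamma W$ of $W$ and $2W$, respectively. We identify subsets of $P$ with $0/1$ vectors. For $w\subseteq P$, let $B_w$ be the bipartite graph with edge set $F\cup w$. It has at most $m$ edges.

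\subsubsection*{Uniform instances have a small optimum}

Let $w$ be $(\rho/2)$-uniform. Suppose that a set $S$ of at most $k$ vertices contains fractions $x,y,z$ of $X,Y,Z$, so that $x+3y+3z\le2$. Subtracting the uncovered edges from all edges gives
\[
\delta(S)\le(\psi+4\gamma)W,\qquad\text{where }\psi=2y+(1-y)(x+z).
\]
If $y\le1/3$, then $x\le1$ gives $x+z\le4/3-y$, and so $\psi\le4/3-y(1/3-y)$. If $1/3\le y\le2/3$, then $x+z\le2-3y$, and so $\psi\le4/3-3(y-1/3)(2/3-y)$. In both cases $\psi\le4/3$, and
\begin{equation}\label{no}
\opt(B_w)\le(4/3+4\gamma)W.
\end{equation}

\subsubsection*{Instances close to a cut have a large optimum}

Let $O$ be the set of vertices $i\in X\cup Y$ with $\sigma_i=1$. The variables $\cut_e$ are pairwise independent. By Chebyshev's inequality, the following hold together with probability at least $1/2$: $\|\cut\|_1\ge N/2-\gamma W$, and $O$ contains a fraction between $(1-\gamma)/2$ and $(1+\gamma)/2$ of each of $X$ and~$Y$. Call such a $\sigma$ \textit{balanced}.

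Let $\sigma$ be balanced and let $\|w-\cut\|_1\le10\gamma N$. The set $O$ meets every pair of $P$ separated by~$\sigma$, so it covers at least $(1-O(\gamma))W$ edges of~$w$. By uniformity of $F$, it also covers at least $(1/2-O(\gamma))W$ edges of~$F$. Moreover $|O|\le(1+\gamma)k$. If $|O|>k$, a random $k$-subset of $O$ still covers each of these edges with probability at least $1/(1+\gamma)$. Hence
\begin{equation}\label{yes}
\opt(B_w)\ge(3/2-O(\gamma))W.
\end{equation}

\subsubsection*{The algorithm confuses the two kinds}

Suppose that an algorithm always makes fewer than $c_0m/\log^3m$ queries. Let it make one more, for the value $\delta(S)$ of its own output~$S$. Since $N=\Theta(m)$, for small $c_0$ we can pad with empty queries so that every run makes exactly $q=\lfloor\gamma^3N/(72\log^3N)\rfloor$ queries. Put $K=2q\log N$.

On $B_w$, the answer to a query $Q$ is $|Q\cap F|+|Q\cap w|$, and the first term does not depend on~$w$. So there are at most $(N+1)^q\le2^{K-1}$ different runs on these instances. One of them is shared by at least $2^{N-K}$ of the $(\rho/2)$-uniform sets~$w$. Let the rows of $A$ be the indicator vectors of its queries, restricted to~$P$. As the algorithm is deterministic, the set of \textit{all} $w$ producing this run has the form $L=\{w\in\{0,1\}^P:Aw=b\}$.

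The output $S$ and its value $\delta(S)$ are the same for all $w\in L$. By~(\ref{no}), this value is at most $(4/3+4\gamma)W$. Now apply Proposition~\ref{plant} with $\gamma$ in place of~$\eps$. It gives a balanced $\sigma$ and $w\in L$ with $\|w-\cut\|_1\le10\gamma N$. By~(\ref{yes}), the ratio of the algorithm on this $B_w$ is at most
\[
\frac{4/3+4\gamma}{3/2-O(\gamma)}<\frac89+\eps .
\]

\subsubsection*{General graphs}

For (b), take $|V|=2k$ and $W=\rho k^2=m/4$. Now call a set of pairs $d$-uniform if, for every $S\subseteq V$, the number of its pairs inside $S$ is within $\gamma W$ of $d\binom{|S|}2$. As before, there is a $\rho$-uniform $P$ at least half of whose subsets are $(\rho/2)$-uniform. The instances are the graphs $(V,w)$, $w\subseteq P$.

A $(\rho/2)$-uniform $w$ has at most $(1+\gamma)W$ edges, and any $k$ vertices induce at least $(1/4-O(\gamma))W$ of them. Its optimum is thus at most $(3/4+O(\gamma))W$. With probability at least $1/2$, we have $\|\cut\|_1\ge(1-O(\gamma))W$ and at most $(1+\gamma)k$ vertices have $\sigma_i=1$. In that case, every $w$ within distance $10\gamma|P|$ of $\cut$ has optimum at least $(1-O(\gamma))W$. The argument about runs now bounds the ratio by $3/4+O(\gamma)$.\qed

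\section{A matching algorithm}\label{algo}

\begin{theorem}\label{upper}
For every $0<\eps<1$, a deterministic polynomial-time algorithm that accesses the graph through $O(n\eps^{-4}\log^2(2/\eps))$ evaluations of $\delta$ approximates \mkvc{} within ratio $8/9-\eps$ in bipartite graphs and within ratio $3/4-\eps$ in general graphs.
\end{theorem}

\noindent\textit{Proof.} We run the Frank--Wolfe method~\cite{FW} on a smoothed form of the usual relaxation, and then round. The rounding ratios are those of~\cite{CMPS} and~\cite{AgS}; what has to be checked is that few queries suffice. We use that the number of neighbors of $v$ in a set $U$ is
\begin{equation}\label{nbr}
\delta(\{v\})+\delta(U\setminus\{v\})-\delta(U\cup\{v\}).
\end{equation}

\subsubsection*{A fractional solution}

Define a concave function $\varphi$ by $\varphi(0)=0$ and $\varphi'(s)=\min\{1,\max\{0,(1-s)/\eps\}\}$. On the polytope $\{x\in[0,1]^V:\sum_vx_v\le k\}$, consider
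\[
\Phi(x)=\sum_{uv\in E}\varphi(x_u+x_v)\;\le\;\mathrm{LP}(x)=\sum_{uv\in E}\min\{1,x_u+x_v\}.
\]
The maximum $\Phi^*$ of $\Phi$ is at least $(1-\eps/2)\opt$.

Start from $x^0=0$. Given $x^t$, assign to each vertex $v$ the score $\sum_{u:uv\in E}\varphi'(x^t_u+x^t_v)$. Let $S_{t+1}$ consist of the $k$ vertices of largest score, and let $x^{t+1}$ be the average of the indicator vectors of $S_1,\dots,S_{t+1}$. The coordinates of $x^t$ take at most $t+1$ values, so by~(\ref{nbr}) this step costs $O(n(t+1))$ queries.

We have $x^{t+1}=x^t+\Delta/(t+1)$, where $\Delta=\mathbf 1_{S_{t+1}}-x^t$. The scores are the partial derivatives of $\Phi$ and are nonnegative. By concavity, $\langle\nabla\Phi(x^t),\Delta\rangle\ge\eta_t:=\Phi^*-\Phi(x^t)$. Any $k$ degrees sum to at most $2\,\opt$, so
\[
\sum_{uv\in E}(\Delta_u+\Delta_v)^2\le2\sum_v\deg(v)\bigl(\mathbf 1_{S_{t+1}}(v)+x^t_v\bigr)\le8\,\opt .
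\]
Since $\varphi'$ is $(1/\eps)$-Lipschitz, it follows that
\[
\eta_{t+1}\le\frac t{t+1}\,\eta_t+\frac{4\,\opt}{\eps(t+1)^2},\qquad\text{and hence}\qquad\eta_T\le\frac{4(1+\ln T)}{\eps T}\,\opt .
\]
For some $T=O(\eps^{-2}\log(2/\eps))$, the point $x=x^T$ satisfies $\mathrm{LP}(x)\ge(1-\eps)\opt$. Its coordinates are multiples of $1/T$ and sum to~$k$. We have used $O(nT^2)$ queries.

\subsubsection*{Rounding in bipartite graphs}

For $j=1,\dots,T$, evaluate $\delta$ on
\[
R_j=\{u\in V_1:Tx_u\ge j\}\cup\{v\in V_2:Tx_v\ge T+1-j\}.
\]
The points $(|R_j|,\delta(R_j))$ have average $(k,\mathrm{LP}(x))$. If some $R_j$ has size $k$ and value at least $\mathrm{LP}(x)$, return it. Otherwise, the upper convex hull of these points gives two of the sets, $R$ and $R'$, and $p\in(0,1)$ such that
\[
|R|<k<|R'|,\qquad(1-p)|R|+p|R'|=k,\qquad(1-p)\delta(R)+p\,\delta(R')\ge\mathrm{LP}(x).
\]
The set $Y=R'\setminus R$ lies in a single color class, so the gains of its vertices add up. With $O(n)$ more queries, build the following two solutions and return the better one:
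\begin{itemize}
\item[] $\SOL_1$: complete $R$ to size $k$ with the vertices of $Y$ of largest residual degree;
\item[] $\SOL_2$: complete $R\cap R'$ to size $k$ in the same way.
\end{itemize}
If $\delta(R)\ge\delta(R')$, then $\SOL_1$ covers at least $\mathrm{LP}(x)$ edges. Otherwise, subtract $\delta(R\cap R')$ from all values and rescale them so that $R'$ has value~$1$. Then $R$ has a value $\omega\in[0,1)$, and it suffices to reach $8/9$ of $\lambda=(1-p)\omega+p$.

Let $a=|R\setminus R'|/|Y|$. The two solutions take fractions $p(1-a)$ and $p+a(1-p)$ of~$Y$. Their values are therefore at least
\[
\omega+p(1-a)(1-\omega)=\lambda-ap(1-\omega)\qquad\text{and}\qquad p+a(1-p)=\lambda-(1-p)(\omega-a).
\]
The average of these bounds with weights proportional to $1-p$ and $p(1-\omega)$ is $\lambda-\xi/(1-p\omega)$, where $\xi=p(1-p)\omega(1-\omega)$. By the Cauchy--Schwarz inequality,
\[
\lambda(1-p\omega)=\bigl[p\omega+p(1-\omega)+(1-p)\omega\bigr]\bigl[(1-p)(1-\omega)+(1-p)\omega+p(1-\omega)\bigr]\ge9\xi .
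\]
So one of the two solutions has value at least $8\lambda/9$.

\subsubsection*{Rounding in general graphs}

We use pipage rounding~\cite{AgS}. The function $\Psi(x)=\sum_{uv\in E}(x_u+x_v-x_ux_v)$ is at least $\frac34\mathrm{LP}(x)$, and it equals $\delta$ on $0/1$ vectors. It is convex along any line on which two coordinates vary with constant sum. While $x$ is not integral, choose two fractional coordinates and move along this line to the better of its two endpoints in $[0,1]^V$. The coordinates remain multiples of $1/T$, and only the edges at the two chosen vertices matter. By~(\ref{nbr}), the comparison costs $O(T)$ queries. After at most $n$ moves we have $k$ vertices covering at least $\frac34(1-\eps)\opt$ edges.\qed

\begin{thebibliography}{99}
\small

\bibitem{AgS} A.~A. Ageev and M.~Sviridenko. Approximation algorithms for maximum coverage and max cut with given sizes of parts. In \textit{Proc. IPCO}, LNCS 1610, pages 17--30, 1999.

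\bibitem{AS14} N.~Apollonio and B.~Simeone. The maximum vertex coverage problem on bipartite graphs. \textit{Discrete Appl. Math.}, 165:37--48, 2014.

\bibitem{AuS} P.~Austrin and A.~Stankovi\'c. Global cardinality constraints make approximating some Max-2-CSPs harder. arXiv:1907.04165, 2019.

\bibitem{BKL} A.~Badanidiyuru, R.~Kleinberg and H.~Lee. Approximating low-dimensional coverage problems. In \textit{Proc. SoCG}, pages 161--170, 2012.

\bibitem{Ban} W.~Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. \textit{Random Structures Algorithms}, 12:351--360, 1998.

\bibitem{BEPS} \'E.~Bonnet, B.~Escoffier, V.~Th. Paschos and G.~Stamoulis. A 0.821-ratio purely combinatorial algorithm for maximum $k$-vertex cover in bipartite graphs. arXiv:1409.6952.

\bibitem{CMPS} B.~Caskurlu, V.~Mkrtchyan, O.~Parekh and K.~Subramani. Partial vertex cover and budgeted maximum coverage in bipartite graphs. \textit{SIAM J. Discrete Math.}, 31, 2017.

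\bibitem{CLMMPS} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford. Uniform sampling for matrix approximation. In \textit{Proc. ITCS}, 2015.

\bibitem{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \textit{Naval Res. Logist. Quart.}, 3:95--110, 1956.

\bibitem{GK} V.~Grebinski and G.~Kucherov. Optimal reconstruction of graphs under the additive model. \textit{Algorithmica}, 28:104--124, 2000.

\bibitem{GLWYZ} E.~Gribelyuk, H.~Lin, D.~P. Woodruff, H.~Yu and S.~Zhou. Lifting linear sketches: optimal bounds and adversarial robustness. arXiv:2503.19629, 2025.

\bibitem{KM} Y.~Kenneth-Mordoch. Deterministic global minimum cut using $\tilde O(n^{3/2})$ cut queries. arXiv:2610.23461, 2026.

\bibitem{LSV} L.~Lov\'asz, J.~Spencer and K.~Vesztergombi. Discrepancy of set-systems and matrices. \textit{European J. Combin.}, 7:151--160, 1986.

\bibitem{Man} P.~Manurangsi. A note on Max $k$-Vertex Cover: faster FPT-AS, smaller approximate kernel and improved approximation. In \textit{Proc. SOSA}, 2019. arXiv:1810.03792.

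\bibitem{OD} R.~O'Donnell. \textit{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Paj} A.~Pajor. \textit{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, Paris, 1985.

\bibitem{P15} V.~Th. Paschos. Combinatorial approximation of maximum $k$-vertex cover in bipartite graphs within ratio 0.7. arXiv:1502.07930, 2015.

\bibitem{P19} V.~Th. Paschos. A polynomial time approximation schema for maximum $k$-vertex cover in bipartite graphs. arXiv:1909.08435, 2019.

\bibitem{PRW} O.~Plevrakis, S.~Ragavan and S.~M. Weinberg. On the cut-query complexity of approximating max-cut. In \textit{Proc. ICALP}, 2024. arXiv:2211.04506.

\bibitem{RS} O.~Regev and N.~Stephens-Davidowitz. A reverse Minkowski theorem. \textit{Ann. of Math.}, 199:1--49, 2024.

\bibitem{RSW} A.~Rubinstein, T.~Schramm and S.~M. Weinberg. Computing exact minimum cuts without knowing the graph. In \textit{Proc. ITCS}, 2018.

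\end{thebibliography}

\end{document}
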